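# CONNECTIVITY VERSUS HALF THE ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a locally learning network know something about its environment when none of its neurons does? We answer this in Abu-Mostafa's model, for every wiring of a given connectivity, by finding the training lengths at which the joint state of the neurons depends on the environment. If the connectivity exceeds *half* the entropy, the network distinguishes two random environments at every training length. If it is less than half, the network distinguishes them early in training, then loses all information about them, and later distinguishes them again. We locate both transitions and find the exact limit law of the second.

## INTRODUCTION

Abu-Mostafa [1] considered a random environment of $h$ patterns and a neuron that sees $K$ bits of each pattern. He proved that when $K$ is well below the entropy $\log_2 h$, the distribution seen by the neuron is nearly the same for most environments. He concluded informally that the network as a whole gathers no information. This leaves two matters open. The neurons are trained on the *same* samples, so their joint state may depend on the environment even if no individual state does. Also, the number of samples plays no part in his theorem. When is the whole network really uninformed?

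Some restriction on the learning rule is needed. If every neuron keeps its own bit of the first sample, a network with no synapses stores a complete pattern. We therefore consider local rules whose outcome does not depend on the order of the samples, such as Hebb's rule. The most a neuron can retain under such a rule is the histogram of what it has seen.

A single neuron needs about $h/2^K$ samples to tell two environments apart. The network has a second source of information. While there are fewer than about $2^K$ samples, the histograms hold fragments of individual patterns, and these can be fitted together. We prove that further training destroys this source completely. The two sources leave a gap when $2^K$ is well below $h/2^K$, and this is where half the entropy enters.

It is known that unlinked views of a common sample can reveal dependence. This is the subject of the broken sample problem [2], and it has recently been studied for overlapping marginal tables [3]. Our main task is to prove the absence of information in $N$ overlapping tables of exact counts, whose total dimension $D$ is exponential in $N$. The usual tool would be a local limit theorem. The general theorem of Kuperberg, Lovett and Peled [4] requires more than $D^6$ samples, and a symmetry that a fixed environment lacks. We use an entropy argument instead, which gives the information with its exact constant from $D^{1+\epsilon}$ samples on. To our knowledge, the joint state in the model of [1] has not been analyzed for finite training before.

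## FORMAL RESULT

The network is an undirected graph on neurons $1,\dots,N$, and $K_n$ consists of neuron $n$ and its neighbors. The environment $e$ is a uniformly random subset of $\{0,1\}^N$ of size $h=2^{\beta N}$. Training uses $T=2^{\tau N}$ independent uniform samples $X_1,\dots,X_T$ from $e$. As $N\to\infty$, we assume that $|K_n|/N\to\alpha_o$ uniformly in $n$, that $\beta\to\beta_o$, and that $\tau\to\tau_o$. Here $0<\alpha_o,\beta_o<1$ and $0<\tau_o<\infty$.

The *state* of the network is $Y=(Y_1,\dots,Y_N)$, where

$$Y_n(\mathbf a)=|\{t : X_t|_{K_n}=\mathbf a\}|,\qquad \mathbf a\in\{0,1\}^{K_n}.$$

Let $P_e$ be the distribution of $Y$ given $e$. For independent environments $e_1,e_2$, we apply the distinguishability of [1] to the whole state:

$$d=\frac12\sum_y|P_{e_1}(y)-P_{e_2}(y)|.$$

If $E(d)\to0$, no order-independent local rule can tell the environments apart, however the neurons interact afterwards. If $E(d)\to1$, the histograms contain enough information to do so.

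The wiring enters through one quantity. For a set $A$ of neurons, put $K_A=\bigcup_{n\in A}K_n$, and let

$$R=R(T)=\min_{\mathcal P}\sum_{A\in\mathcal P}\big(|K_A|-\log_2T\big),$$

where $\mathcal P$ ranges over the partitions of the neurons. Define

$$\gamma_o=\begin{cases}2\tau_o+\lim R/N,&\tau_o<\alpha_o,\\ \alpha_o+\tau_o,&\tau_o\ge\alpha_o.\end{cases}$$

Limits that depend on the wiring are assumed to exist, as they always do along a subsequence.

**Theorem 1.**
**1.** If $\gamma_o>\beta_o$, then $E(d)\to1$.
**2.** If $\gamma_o<\beta_o$ and $\tau_o\ne\alpha_o$, then $E(d)\to0$.

The proof applies to any group of neurons. For a single neuron, $\gamma_o=\alpha_o+\tau_o$ throughout. The theorem of [1] concerns one neuron and one sample. For the whole network we obtain the following.

**Corollary.**
**1.** If $\alpha_o>\beta_o/2$, then $E(d)\to1$ for every wiring and every $\tau_o$.
**2.** If $\alpha_o<\beta_o/2$, let

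$$\tau_*=\lim_{N\to\infty}\ \min_{|\mathcal P|\ge3}\frac{\sum_{A\in\mathcal P}|K_A|-\log_2h}{(|\mathcal P|-2)N}.$$

Then $(1-\beta_o)\alpha_o\le\tau_*\le\alpha_o$, and

$$\lim E(d)=\begin{cases}1,&\tau_o<\tau_*,\\0,&\tau_*<\tau_o<\beta_o-\alpha_o,\\1,&\tau_o>\beta_o-\alpha_o.\end{cases}$$

Thus the wiring decides when the network forgets. A ring with nearest-neighbor wiring has $\tau_*=\alpha_o$, while $r\ge3$ equal disjoint cliques have $\tau_*=(1-\beta_o)/(r-2)$. In the first phase, the network distinguishes the environments although each neuron fails to.

We locate the first transition only in the exponent, but the second can be described exactly. Let $D$ be the number of sets contained in at least one $K_n$, so that $D=2^{\alpha_oN+o(N)}$. Let $I(e;Y)$ be the mutual information in nats.

**Theorem 2.** Assume $\alpha_o<\tau_o<\beta_o$.
**1.** $I(e;Y)=(1+o(1))\,DT/(2h)$.
**2.** If $DT/h\to c\in(0,\infty)$, then $E(d)\to\operatorname{erf}(\sqrt c/2)$.

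Before turning to the proofs, consider a ring with $\alpha_o=0.3$ and $\beta_o=0.8$. After $2^{0.2N}$ samples, almost every cell of every histogram is empty. Neighboring fragments overlap, so the samples can be reassembled and looked up in $e_1$.

After $2^{0.4N}$ samples, the cells are crowded. The contribution of any one pattern could equally well have come from combinations of the others, and the cell frequencies are still dominated by sampling noise. The entire state now holds about $2^{-0.1N}$ nats of information about the environment. Only at $2^{0.5N}$ samples do the frequencies become accurate enough to reveal it again.

## ACKNOWLEDGEMENT

Several ideas are borrowed. The candidate list in Theorem 1 refines the $n$-tuple memory of Bledsoe and Browning [5]. The quantity $R$ is a Dilworth truncation, which also appears in multivariate information theory [6]. That the other records in a sum can hide a given one is the idea behind noiseless privacy [7]. Differentiating the entropy follows Barron's proof of the central limit theorem [8]. Inequality (3) is a special case of a result in [9].

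## APPENDIX

Entropy $H$ and relative entropy $\mathrm{KL}$ are in nats, and $N$ is large. Write $I(T)=I(e;Y)$. Comparing $P_{e_1}$ and $P_{e_2}$ with their ensemble average, Pinsker's inequality gives

$$E(d)\le\sqrt{2I(T)}.\tag{1}$$

We use two facts about a sum of values drawn without replacement from a finite population.

* The expectation of a continuous convex function of the sum is at most its value under sampling with replacement [10, Theorem 4]. In particular, the Chernoff and Bernstein bounds apply.
* Suppose $h\to\infty$ values are drawn from a population of mean zero and size $M$, with $h/M\to0$. If the largest absolute value tends to $0$, and $h$ times the mean square tends to $c>0$, then the sum is asymptotically normal with variance $c$ [11].

The upper bounds on information are first proved for *Poisson training*, where the number of samples is Poisson with mean $u$. Each $z\in e$ then occurs $k_z$ times, and the $k_z$ are independent Poisson variables of mean $p=u/h$. Let $\tilde I(u)$ be the resulting mutual information.

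Let $\phi(x)$ be the state produced by the single sample $x$. For any set $f$ of patterns, let $Q_f$ be the distribution of $\sum_{x\in f}k_x\phi(x)$, with rate $p$ per pattern. With $z$ uniform in $e$ and $Y\sim Q_e$, put

$$L=\frac{Q_e(Y-\phi(z))}{Q_e(Y)}.$$

The identity $j\Pr(k_z=j)=p\Pr(k_z=j-1)$ gives $E(k_z\mid Y,e,z)=pL$. Hence $E(L)=1$.

The first three lemmas bound the entropy of the state, deduce that $L$ is rarely large, and convert this into a bound on $\tilde I$. The fourth returns to a fixed number of samples.

**Lemma 1.** Let $w=p|f|$. For every partition $\mathcal P$,

$$H(Q_f)\le w\sum_{A\in\mathcal P}\Big(1+\ln\big(1+2^{|K_A|}/w\big)\Big),\qquad H(Q_f)\le\frac D2\ln\big(18(1+Nw/D)\big).$$

**Proof.** The state is a function of the histograms on the sets $K_A$. The histogram on $K_A$ has $2^{|K_A|}$ entries of total mean $w$. A nonnegative integer variable of mean $\lambda$ has entropy at most $\lambda+\lambda\ln(1+1/\lambda)$. This function is concave, and the first bound follows.

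For each of the $D$ sets $S$, let $n(S)$ be the first neuron with $S\subseteq K_n$. Let $c_S$ be that neuron's count at the indicator vector of $S$. If $S\subseteq S'\subseteq K_{n(S)}$, then $n(S')=n(S)$. The sum of $c_{S'}$ over these $S'$ is therefore the number of samples that equal 1 throughout $S$. By inclusion–exclusion, the $c_S$ determine the state.

The $c_S$ are Poisson, with variances summing to at most $Nw$. An integer variable of variance $\lambda$ has entropy at most $\frac12\ln(18(1+\lambda))$. Concavity gives the second bound. ∎

**Lemma 2.** Let $m=N^6$, $s=\lfloor h/(2m)\rfloor$ and $\psi(x)=\ln x+1/x-1$. Suppose that $\exp(p)H(Q_f)/(ps)\le\kappa$ for all sets $f$ of size $s$. Suppose also that $\Lambda>1$ satisfies

$$p\Lambda\le N^{-2},\qquad\theta:=1-\kappa/\psi(\Lambda)\ge1/N.$$

Then $\Pr(L>\Lambda^*)\le\exp(-N^2)$ for some $\Lambda^*=(1+o(1))\Lambda/\theta$ with $\Lambda^*\ge1$.

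**Proof.** We first show that a small part of the environment has a fair chance of hiding a pattern. Since the $k_x$ are independent, their mutual informations with the state sum to at most $H(Q_f)$. Keeping only the term $k_x=1$ in each gives

$$\sum_{x\in f}p\exp(-p)\,\mathrm{KL}\big(Q_{f\setminus x}(\,\cdot-\phi(x))\,\big\|\,Q_f\big)\le H(Q_f).$$

Average this over a uniform $f$. Adding a fixed pattern modulo 2 to all patterns only permutes the cells, so we may move $x$ to $\mathbf 0$. Let $v=\phi(\mathbf 0)$, let $g$ be a uniform set of $s-1$ nonzero patterns, and let $U\sim Q_g$. Then

$$\ell=\frac{Q_g(U)}{Q_{g\cup\{\mathbf 0\}}(U+v)}$$

satisfies $E(\ln\ell)\le\kappa$ and $E(1/\ell)\le1$. Thus $E(\psi(\ell))\le\kappa$. Since $\psi$ is nonnegative and increases on $[1,\infty)$, we have $\Pr(\ell\le\Lambda)\ge\theta$.

Next, $Q_{g\cup\{\mathbf 0\}}(y)\le Q_g(y)+pQ_g(y-v)+\eta(y)$, where $\eta$ accounts for $k_{\mathbf 0}\ge2$ and has total mass at most $p^2$. By Markov's inequality, $\eta(U+v)\le pQ_g(U)$ with probability at least $1-p$. Hence, with probability at least $\theta-p$,

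$$Q_g(U)\le\Lambda_0\,Q_g(U+v),\qquad\Lambda_0=\frac{\Lambda}{1-2p\Lambda}.\tag{2}$$

Call the pair $(g,U)$ *good* if (2) holds.

We now use many parts at once. Take disjoint sets $\Omega_1,\dots,\Omega_m$, each of $\lfloor(2^N-1)/m\rfloor$ nonzero patterns. Take independent pairs $(g_j,U_j)$, with $g_j$ a uniform $(s-1)$-subset of $\Omega_j$ and $U_j\sim Q_{g_j}$. By averaging over the $\Omega_j$, we can fix them so that the expected number of good pairs is at least $m(\theta-p)$. By Hoeffding's inequality, at least $m'=m(\theta-2N^{-2})$ pairs are good, except with probability $\exp(-2N^2)$.

By translation, we may compute the distribution of $L$ given $z=\mathbf 0$. Each $|e\cap\Omega_j|$ has mean $(2+o(1))s$, so all are at least $s$ except with probability $m\exp(-\Omega(s))$. On that event, choose $g_j$ uniformly inside $e\cap\Omega_j$, and let $U_j$ be its contribution to $Y$. These pairs have the joint distribution just described. Let $B$ be the event that this construction fails or that fewer than $m'$ pairs are good. Then $\Pr(B)\le2\exp(-2N^2)$.

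Given $e$ and the sets $g_j$, the variables $U_j$ and $Y-U_j$ are independent. So (2) implies

$$\Pr(Y+v=y,\ \text{pair } j\text{ is good})\le\Lambda_0Q_e(y).$$

Sum over $j$, divide by $m'$, and put $\Lambda_1=m\Lambda_0/m'$. This gives

$$Q_e(y-v)\le\Lambda_1Q_e(y)+\Pr(Y+v=y,\ B\mid e).$$

Hence $E(L-\Lambda_1)_+\le\Pr(B)$. Markov's inequality finishes the proof with $\Lambda^*=\Lambda_1+1/N$. ∎

**Lemma 3.** Suppose $\Lambda^*\ge1$, $p\Lambda^*\to0$ and $\Pr(L>\Lambda^*)\le\exp(-N^2)$. Put $V=E\big((L-1)^2\mathbf 1_{L\le\Lambda^*}\big)$. Then

$$\tilde I(u)\le\big(\tfrac12+o(1)\big)\frac{u^2}{h}(V+p)+O(2^{-2N}).$$

**Proof.** List $e$ in random order as $z_1,\dots,z_h$, and let $a_j=I(z_j;Y\mid z_{<j})$. With $M=2^N-j+1$, exchangeability gives

$$a_{j+1}-a_j=I(z_j;z_{j+1}\mid Y,z_{<j})-\ln\frac M{M-1}.$$

Conditionally, $z_j$ and $z_{j+1}$ have the same distribution on at most $M$ values, and they always differ. Independent copies would differ with probability at most $1-1/M$. By data processing, the right side is nonnegative. Writing $z=z_h$ and $e'=e\setminus z$, we obtain

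$$\tilde I(u)=\sum_ja_j\le h\,I(z;Y\mid e').\tag{3}$$

For any distribution $Q'$ determined by $e'$, we have $I(z;Y\mid e')\le E\ln(Q_e(Y)/Q'(Y))$. Choose

$$Q'=(1-\delta)Q_{e'}+\delta E(Q_e\mid e'),\qquad\delta=2^{-3N},$$

so that $Q'\ge2^{-4N}Q_e$. Put $\pi=\Pr(k_z\ge1\mid Y,e,z)$, which is at most $pL$. Then

$$\omega:=\frac{Q_{e'}(Y)}{Q_e(Y)}=\exp(p)(1-\pi),\qquad E(\omega)=1.$$

When $L\le\Lambda^*$, we have $\omega=1+o(1)$ uniformly, and so

$$\ln\frac{Q_e(Y)}{Q'(Y)}\le(1-\omega)+\big(\tfrac12+o(1)\big)(1-\omega)^2+2\delta.$$

Otherwise the left side is at most $(1-\omega)+4N$. Taking expectations,

$$I(z;Y\mid e')\le\big(\tfrac12+o(1)\big)\operatorname{var}(\pi)+O(\delta).$$

Finally, $E(\pi)\ge p-p^2/2$ and $E(L^2\mathbf 1_{L\le\Lambda^*})\le V+1+\exp(-N^2)$. Hence $\operatorname{var}(\pi)\le p^2(V+p)+2\exp(-N^2)$. Substitute in (3). ∎

**Lemma 4.** Uniformly over integers $b\ge2$,

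$$I(T)\le(1+o(1))\,b\,(1-1/b)^{-1/2}\,\tilde I(T/b).$$

**Proof.** Assign each sample at random to one of $b$ batches. Given the batch sizes, the states of the batches are conditionally independent given $e$, and they sum to $Y$. Thus $I(T)\le b\,E(I(T_1))$, with $T_1$ binomial$(T,1/b)$.

Let $G_1,G_2$ be independent Poisson variables of means $T/b$ and $T-T/b$. By Stirling's formula,

$$\frac{\Pr(T_1=j)}{\Pr(G_1=j)}=\frac{\Pr(G_2=T-j)}{\Pr(G_1+G_2=T)}\le(1+o(1))(1-1/b)^{-1/2}.$$

Since the state reveals the number of samples, $E(I(G_1))=\tilde I(T/b)$. ∎

**Proof of Theorem 1.**

**1.** First assume $\alpha_o+\tau_o>\beta_o$. Here one neuron suffices. Let $K=|K_1|$ and $\lambda=h2^{-K}$, and let $\nu_1,\nu_2$ be the distributions that neuron 1 sees in the two environments. Write $\Delta$ for their total variation distance.

The number $\xi$ of patterns of $e$ in a given cell has mean $\lambda$, variance $(1-o(1))\lambda$, and fourth central moment at most $\lambda+3\lambda^2$. With $\xi_1,\xi_2$ independent copies, the inequalities of Jensen and Hölder give

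$$E(\Delta)=\frac{E|\xi_1-\xi_2|}{2\lambda}\ge\frac{E|\xi-\lambda|}{2\lambda}\ge\frac{1-o(1)}{2\sqrt{1+3\lambda}}.$$

Exposing the $2h$ patterns in turn gives a martingale with increments at most $1/h$. Thus $\operatorname{var}(\Delta)\le2/h=o(E(\Delta)^2)$, and $T\Delta^2\to\infty$ in probability. The observed frequency of the set $\{\nu_1>\nu_2\}$ has variance at most $1/T$, and its means in the two environments differ by $\Delta$. Hence $E(d)\to1$.

In the remaining case, $\tau_o<\alpha_o$ and $\tau_o<\beta_o$. Call two strings *close* if they differ in fewer than $\sqrt N$ places. Let $\mathcal C$ consist of the patterns $x$ such that, for every $n$, exactly one sample is close to $x$ on $K_n$, and that sample equals $x$ on $K_n$. This list is a function of $Y$. Put $q=|\mathcal C|2^{-N}$ and $M=(N+1)^{\sqrt N}$.

Two samples coincide with probability $1/h$, and otherwise form a uniform pair of distinct patterns. Therefore

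$$\Pr(X_1\notin\mathcal C)\le T\big(1/h+2NM\,2^{-\min_n|K_n|}\big)\to0.$$

With probability tending to 1, the list thus contains at least $T/2$ samples, which are necessarily distinct.

Next we show that the list is short. A pattern $x\in\mathcal C$ partitions the neurons according to the sample that matches it. Given a part $A$, build $F\subseteq A$ by adding neurons as long as one contributes at least $\sqrt N$ new coordinates to $K_F$. Then $|F|\le\sqrt N$, and

$$A=\{n:|K_n\setminus K_F|<\sqrt N\}.$$

One inclusion is the stopping rule. For the other, the sample of $A$ equals $x$ on $K_F$. It is therefore close to $x$ on any such $K_n$, and by uniqueness it is the sample of $n$. So there are at most $M$ possible parts, and at most $M^k$ possible partitions with $k$ parts.

Any $k$ specified samples take $k$ specified distinct values with probability at most $2^{-Nk}$. For fixed $x$, a partition with $k$ parts therefore occurs with probability at most

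$$\prod_AT2^{-|K_A|}=2^{-w},\qquad w=\sum_A(|K_A|-\log_2T).$$

Here $w\ge R$ and $w\ge k(\alpha_o-\tau_o-o(1))N$. Since $\log_2M=o(N)$, we have $M^k2^{-w}\le2^{-k}2^{-(1-o(1))R}$ uniformly in $k$. Summing over $k$ and using $R\le N$,

$$E(q)\le2^{-R+o(N)}.$$

In particular $E(q)\to0$. Since $\gamma_o>\beta_o$, also $hE(q)/T^2\to0$.

Decide in favor of $e_1$ when $|e_1\cap\mathcal C|\ge hq+T/4$. If the samples came from $e_2$, this count has conditional mean $hq$ and conditional variance at most $hq$. If they came from $e_1$, then given the samples, the rest of $e_1$ is uniform among the unsampled patterns. The conditional variance is again at most $hq$. With probability tending to 1, the conditional mean is at least

$$T/2+hq-Tq-Th2^{-N}\ge hq+3T/8.$$

By Chebyshev's inequality, both error probabilities are $O(hE(q)/T^2)+o(1)$. Hence $E(d)\to1$.

**2.** By (1), it suffices to show $I(T)\to0$. For $\tau_o>\alpha_o$, this follows from part 1 of Theorem 2, which is proved independently below.

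For the other case, let $u=2^{\tau'N+o(N)}$ with $0<\tau'<\alpha_o$, and suppose that $u^22^{R(u)}/h$ is exponentially small. An optimal partition has $O(1)$ parts, since each part contributes $\Omega(N)$ to $R(u)\le N$. As $ps=\Theta(u/N^6)$, the first bound of Lemma 1 allows

$$\kappa=R(u)\ln2+O(\ln N).$$

Take $\Lambda=\exp(\kappa+2)$. Then $\theta\ge1/(\kappa+1)\ge1/N$, and $p\Lambda$ is exponentially small. Lemma 2 gives $\Lambda^*\le N^{O(1)}2^{R(u)}$. Since $V\le\Lambda^*+1$, Lemma 3 yields

$$\tilde I(u)\le N^{O(1)}u^22^{R(u)}/h.\tag{4}$$

If $\tau_o<\alpha_o$ and $\gamma_o<\beta_o$, apply (4) with $u=T/2$, noting that $R(T/2)=R(T)+O(1)$. Lemma 4 with $b=2$ gives $I(T)\to0$. ∎

**Proof of the Corollary.** Let $\alpha=\min_n|K_n|/N$. For a partition with $k$ parts, put $\Sigma=\sum_A|K_A|/N$, so that $\Sigma\ge\max(1,k\alpha)$. For $k\ge3$, put $\tau_{\mathcal P}=(\Sigma-\beta)/(k-2)$. Since $\Sigma-\beta\ge(1-\beta)\Sigma$, we have $\tau_{\mathcal P}\ge(1-\beta)\alpha$. The partition into single neurons gives $\tau_*\le\alpha_o$.

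When $\tau_o<\alpha_o$, the quantity $2\tau+R/N$ is the minimum of $\Sigma-(k-2)\tau$. For $k\le2$, this expression is at least 1. For $k\ge3$, it is at least $2\alpha$ and equals $\beta+(k-2)(\tau_{\mathcal P}-\tau)$. Theorem 1, applied along subsequences on which $R/N$ converges, now gives every claim except the case $\tau_*<\tau_o=\alpha_o$ of part 2.

In that case, choose $\tau'$ with $(\tau_*+\alpha_o)/2<\tau'<\alpha_o$, and let $b=\lceil T2^{-\tau'N}\rceil$. By (4), $\tilde I(T/b)\le2^{-(\tau'-\tau_*)N+o(N)}$. Lemma 4 gives $I(T)\to0$. ∎

For the ring, the stated value of $\tau_*$ follows from $|K_A|\ge\min(N,|K_1|+|A|-1)$. For $r$ cliques, it follows from $\Sigma\ge\max(1,k/r)$, with equality for the partition into cliques.

**Proof of Theorem 2.**

**1.** We begin with the upper bound. Under Poisson training, let $J(u)=E(L\ln L)$. This is the average relative entropy of the shift of $Q_e$ by $\phi(z)$ with respect to $Q_e$. Increasing $u$ convolves both with the same distribution, so $J$ is nonincreasing. Moreover,

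$$\frac{\partial}{\partial u}Q_e(y)=\frac1h\sum_{z\in e}\big(Q_e(y-\phi(z))-Q_e(y)\big),\qquad\text{so}\qquad\frac{\partial}{\partial u}E(H(Q_e))=J(u).$$

Termwise differentiation is valid because the states with $j$ samples contribute at most a Poisson weight times a polynomial in $j$, locally uniformly in $u$.

Let $u_1=D\exp(N^{1/3})$ and $u_2=D\exp(N^{2/3})$. The second bound of Lemma 1 gives

$$\int_{u_1}^{u_2}J(u)\,du\le\frac D2\big(N^{2/3}+O(\ln N)\big)=(1+o(1))\int_{u_1}^{u_2}\frac{D}{2u}\,du.$$

Hence some $u\in[u_1,u_2]$ satisfies $J(u)\le(1+o(1))D/(2u)$. Put $b=\lfloor T/u\rfloor$, which tends to infinity. Replacing $u$ by $T/b$ increases it by a factor $1+o(1)$ and preserves this bound.

At this $u$, Lemma 1 allows $\kappa=O(N^7\exp(-N^{1/3}))$, and $p$ is exponentially small. Lemma 2 with $\Lambda=1+1/N$ gives $\Lambda^*=1+o(1)$. For $0\le x\le\Lambda^*$, Taylor's theorem gives $(x-1)^2\le2\Lambda^*(x\ln x-x+1)$. Therefore

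$$V\le2\Lambda^*J(u)\le(1+o(1))D/u.$$

Also $p=o(D/u)$, because $D/u=2^{-o(N)}$. Lemma 3 gives $\tilde I(u)\le(1+o(1))Du/(2h)$. Lemma 4 then gives

$$I(T)\le(1+o(1))\,c_N/2,\qquad c_N=DT/h.$$

For the lower bound, we return to exactly $T$ samples. Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and

$$\Gamma(x,z)=\sum_S\chi_S(x)\chi_S(z),$$

where $S$ ranges over the $D-1$ nonempty sets contained in some $K_n$. Then $|\Gamma|\le D$. For fixed $z$ and uniform $x$, it has mean $0$ and mean square $D-1$. By Bernstein's inequality and a union bound, except with probability $\exp(-\Omega(N^2))$, every $z\in\{0,1\}^N$ satisfies

$$\Big|\frac1h\sum_{x\in e}\Gamma(x,z)\Big|\le N\sqrt{D/h},\qquad\frac1h\sum_{x\in e}\Gamma(x,z)^2\le2D.\tag{5}$$

The function $F(z)=h^{-1}\sum_t\Gamma(X_t,z)$ is determined by $Y$ and has mean zero on the cube. Given (5), Bernstein's inequality shows that $\max_z|F(z)|\le T/h$, except with probability $2^{N+1}\exp(-\Omega(T/D))$. Redefine $F$ to be zero when this bound fails. This changes the expectations below by $\exp(-\Omega(N^2))$, which is negligible. Put

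$$W(e,Y)=\sum_{z\in e}F(z),\qquad\sigma^2(Y)=h2^{-N}\sum_zF(z)^2.$$

Before the redefinition, orthogonality gives $\sigma^2=h^{-1}\sum_{t,t'}\Gamma(X_t,X_{t'})$. Since

$$E(\Gamma(X_1,X_2))=\frac{D-1}{h}\cdot\frac{2^N-h}{2^N-1}$$

and $T/h\to0$, both $E(W)$ and $E(\sigma^2)$ equal $(1+o(1))c_N$.

Let $Z(Y)$ be the average of $\exp W(e^*,Y)$ over a fresh environment $e^*$. Comparison with sampling with replacement gives

$$\ln Z\le h\ln\Big(2^{-N}\sum_z\exp F(z)\Big)\le\big(\tfrac12+o(1)\big)\sigma^2.$$

The function $\rho=\exp(W)/Z$ is a probability density with respect to the product of the distributions of $e$ and $Y$. The relative entropy of the true joint distribution with respect to the one defined by $\rho$ is

$$I(T)-E(W)+E(\ln Z)\ge0.\tag{6}$$

Thus $I(T)\ge(1-o(1))c_N/2$.

**2.** Let $c_N\to c$. By the upper bound in part 1, the relative entropy (6) tends to zero. By Pinsker's inequality, $\rho$ approximates the true density in $L^1$. Taking $e_1,e_2,Y$ independent, we get

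$$E(d)=\tfrac12E|\rho(e_1,Y)-\rho(e_2,Y)|+o(1).\tag{7}$$

We claim that $\sigma^2\to c$ in probability. The diagonal terms of $\sum_{t,t'}\Gamma(X_t,X_{t'})$ total $T(D-1)$. Given $e$, the off-diagonal sum has a nonnegative mean, whose expectation is at most $T^2D/h=o(TD)$. Terms with disjoint index pairs are conditionally independent, so under (5) its conditional variance is at most

$$4T^2D+4T^3N^2D/h=o(T^2D^2).$$

This proves the claim.

Fix any sequence of states with $\sigma^2\to c$. Since $\max|F|\to0$, the variables $W(e_1,Y)$ and $W(e_2,Y)$ converge in distribution to $\sqrt c\,G_1$ and $\sqrt c\,G_2$, where $G_1,G_2$ are independent standard normal variables. Their exponentials are uniformly integrable, because $E(\exp(2W)\mid Y)\le\exp((2+o(1))\sigma^2)$. In particular, $Z\to\exp(c/2)$. The conditional expectation of $\frac12|\rho(e_1,Y)-\rho(e_2,Y)|$ given $Y$ is at most 1, so (7) and bounded convergence give

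$$\lim E(d)=\tfrac12E\big|\exp(\sqrt c\,G_1-c/2)-\exp(\sqrt c\,G_2-c/2)\big|.$$

This is the total variation distance between two normal distributions in the plane with identity covariance and means $\sqrt{2c}$ apart. It equals $\operatorname{erf}(\sqrt c/2)$. ∎
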